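\documentclass{article}

\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{enumerate}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title{Finite Multiple-Population Mean Field Games with Total Payoff: Aggregate Noise and the Existence of Approximate Equilibria without Transience}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
General existence theorems for discrete-time mean-field games with total payoff assume transience: the lives of the players end uniformly fast, whatever they do. We study games with finitely many populations, states and actions without this assumption. We require instead that expected gains are bounded and cannot be postponed indefinitely, which is automatic in games with costs only, and that one stationary strategy keeps expected losses bounded. Such a game may have no $\varepsilon$-equilibrium for small $\varepsilon$, even if its transitions do not depend on the populations and its costs are affine with bounded sums. Our main result is that aggregate noise restores existence. Suppose that at each stage the players make correlated mistakes whose law has a density, with positive probabilities whose sum is finite and may be arbitrarily small. Then for every $\varepsilon>0$ and every finite $T$ there is a profile that is $\varepsilon$-optimal in every private state at every date up to $T$. No continuity of rewards or transitions is needed. If transitions do not depend on the populations and rewards are affine with uniformly bounded expected absolute sums, a payoff-irrelevant public signal is enough. Examples show that the condition on gains cannot be dropped and that, in general, neither $\varepsilon=0$ nor $T=\infty$ can be attained.
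\end{abstract}

\section{Introduction}

Mean-field games replace a dynamic game with many players by a single decision problem coupled to a flow of population distributions. They were introduced in continuous time in \cite{LL,HMC}, and earlier, in discrete time, by Jovanovic and Rosenthal \cite{JR}. For discounted payoffs, equilibria are known to exist under weak conditions \cite{BB,SBR}. Much less is known about the total payoff, that is, the undiscounted sum of the rewards collected during a player's life. The general existence theorems we know of are those of Wi\k{e}cek and Altman \cite{WA} for finite models and of Wi\k{e}cek \cite{W} for several populations on general state spaces. Both assume transience: the expected time that a player lives after date $H$ must tend to zero as $H\to\infty$, uniformly over his strategies.

This excludes many games in which the total payoff is the natural criterion. It fails whenever a player is able to wait, as in timing, routing and evacuation games. It also fails in epidemic games, where a player may stay susceptible forever. A single decision maker does not need transience: the theory of Strauch \cite{Strauch} and Sch\"al \cite{Schal} only needs control of his late gains. Nor is it needed with finitely many players. Secchi and Sudderth \cite{SS} proved that stochastic games with countably many states, finite action sets and bounded upper semicontinuous payoffs have $\varepsilon$-equilibria, and the recent preprint \cite{Blackwell} treats bounded Borel payoffs when actions are observed. It is natural to ask whether mean-field games need it.

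In this article we answer the question for games with finite state and action sets. We replace transience with two conditions. The first says that expected gains are bounded and that, against each fixed behaviour of the populations, they cannot be postponed indefinitely. The second says that some stationary strategy has bounded expected losses. The results are as follows.
\begin{enumerate}[(i)]
\item The two conditions are not sufficient. There is a two-population game with uncoupled transitions, affine nonnegative costs and bounded total costs that has no $10^{-6}$-equilibrium (Theorem \ref{thm:no}).
\item They become sufficient under any aggregate noise that makes one stage of the game strongly continuous in the players' decisions. For all $\varepsilon>0$ and $T<\infty$ there is then a profile that is $\varepsilon$-optimal in every state at every date up to $T$ (Theorem \ref{thm:main}). Arbitrarily rare correlated mistakes provide such noise in every game satisfying the two conditions, even one with discontinuous data (Theorem \ref{thm:mistakes}).
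\item For uncoupled transitions and affine rewards with uniformly bounded expected absolute sums, a public signal can replace the noise (Theorem \ref{thm:signal}). If in addition rewards are nonpositive, this gives approximate equilibria of large finite games (Corollary \ref{cor:n}).
\item In general the condition on gains cannot be dropped, a public signal is not enough, and neither $\varepsilon=0$ nor $T=\infty$ is possible (Theorem \ref{thm:sharp}).
\end{enumerate}

Passing to the limit in truncated games does not prove (ii). In a truncated game a deviation may be deterred by a loss that occurs near the horizon, and this loss disappears in the limit. We study instead the least regret attainable after each history. Placing a one-stage equilibrium in front of a continuation does not increase regret. Hence the least regret is almost a submartingale along a suitable auxiliary play, and we show that it vanishes asymptotically along this play. The auxiliary play need not itself be an equilibrium.

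Randomization and noise are established tools in existence proofs. They are used for discontinuous one-stage games in \cite{SZ}, and for dynamic games with payoffs continuous at infinity in \cite{NR,HRR,HS}. Our condition on the noise is modelled on the continuity assumptions of that literature, and the one-stage argument of Lemma \ref{lem:stage} is standard there. In mean-field games, aggregate uncertainty goes back to \cite{BB}, and common noise is known to restore uniqueness in some models \cite{BCCD}. Here it restores existence. The closest earlier result known to us is the finite-player theorem of \cite{SS}. By (i), its direct mean-field analogue is false.

Section 2 describes the model and Section 3 collects notation. The existence theorems are proved in Section 4 and the non-existence theorems in Section 5. Section 6 contains some concluding remarks.

\section{The model}

We use the finite version of the total-payoff model of \cite{W}, extended by aggregate shocks. For a finite set $X$, let $\Delta(X)$ be the set of probability vectors on $X$. A game consists of the following objects.
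\begin{itemize}
\item There are $N$ populations, each a continuum of players, and time is $t=0,1,\ldots$. Population $i$ has a finite set $S^i$ of {\em private states}, one of which, $s^*_i$, means that the player is dead. The sets $S^i$ are disjoint, so a state identifies its population. We put $S=\bigcup_iS^i$ and $S^\circ=S\setminus\{s_1^*,\ldots,s_N^*\}$.
\item Each state $s$ has a finite nonempty set $A(s)$ of {\em actions}, with a single action at dead states. A {\em decision rule} is an element $f$ of $F:=\prod_{s\in S}\Delta(A(s))$.
\item A {\em global state} is an element $\mu$ of $\prod_i\Delta(S^i)$, written as a row vector indexed by $S$. The initial global state $\mu_0$ is given. The rule $f$ produces the state-action distribution $\tau=\mu\otimes f$, where $\tau(s,a)=\mu(s)f(a\mid s)$.
\item {\em Aggregate shocks} $z_0,z_1,\ldots$ are independent, with law $\lambda$ on a Borel space $Z$. The shock $z_t$ is drawn and made public after the actions of stage $t$ are chosen.
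\item A player in state $s$ who chooses $a$ receives $r_t(s,a,\tau,z_t)$ and moves, within his population, according to $Q_t(\cdot\mid s,a,\tau,z_t)$. These functions are Borel. Rewards are uniformly bounded and vanish at dead states. A transition out of a dead state is the birth of a new player. Dead states may also be absorbing.
\item The {\em realized transition matrix} of the populations is
$$P_t(\mu,f,z)(s,s'):=\sum_{a\in A(s)}f(a\mid s)Q_t(s'\mid s,a,\mu\otimes f,z).$$
If the rule $f$ is used at stage $t$, then $\mu_{t+1}=\mu_tP_t(\mu_t,f,z_t)$.
\end{itemize}
The game is {\em noiseless} if $Z$ is a single point and $r,Q$ do not depend on $t$. Adding a {\em public signal} to a noiseless game means taking $\lambda$ uniform on $[0,1]$ and leaving $r,Q$ unchanged.

A {\em profile} starting at $(t,\mu)$ is a sequence $\pi=(\pi_u)_{u\geq t}$, where $\pi_u$ is a Borel function of $(z_t,\ldots,z_{u-1})$ with values in $F$. It generates the random flow $\tau_u=\mu_u\otimes\pi_u$, on which a single player has no influence. A {\em strategy} $\rho$ of a single player may depend on the past shocks and on his own history. Following $\pi$ is one such strategy.

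Suppose the player is in $s\in S^\circ$ at time $t$, and let $\cT\leq\infty$ be the first time at which he is dead. His expected {\em gain} and {\em loss} are
$$G_t(\mu,s,\rho,\pi):=\E\sum_{t\leq u<\cT}r_u^+,\qquad L_t(\mu,s,\rho,\pi):=\E\sum_{t\leq u<\cT}r_u^-,$$
where $r_u^\pm$ are the positive and negative parts of $r_u(s_u,a_u,\tau_u,z_u)$. His {\em total payoff} is $J_t:=G_t-L_t$. Gains will always be finite.

\begin{definition}
Let $\varepsilon\geq0$ and $T\in\{0,1,\ldots,\infty\}$. A profile $\pi$ starting at $(0,\mu_0)$ is an {\em $(\varepsilon,T)$-equilibrium} if, for every finite $t\leq T$ and almost every $(z_0,\ldots,z_{t-1})$, its continuation ${}^t\pi$ satisfies
$$J_t(\mu_t,s,\rho,{}^t\pi)\leq J_t(\mu_t,s,{}^t\pi,{}^t\pi)+\varepsilon\qquad\mbox{for all }s\in S^\circ\mbox{ and all }\rho.$$
An $(\varepsilon,0)$-equilibrium is called an {\em $\varepsilon$-equilibrium}.
\end{definition}

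The number $T$ does not truncate payoffs or deviations. It only bounds the dates at which optimality is tested, so that all players born by date $T$ are covered. In a noiseless game, a $(0,\infty)$-equilibrium is a Markov mean-field equilibrium in the sense of \cite[Definition 2]{W}.

Our basic example of aggregate noise is the following.

\begin{definition}
\label{def:mistakes}
Let $\Gamma$ be a noiseless game. Let $\eta=(\eta_t)$ be a sequence in $(0,1)$ with $|\eta|:=\sum_t\eta_t<\infty$. Let $Z=F$, and let $\lambda$ have a density with respect to Lebesgue measure on the affine hull of $F$. In the {\em game with mistakes} $\Gamma^\eta$, at stage $t$ each player executes the action he has chosen with probability $1-\eta_t$, and otherwise an action drawn from $z_t(\cdot\mid s)$. Formally,
$$r_t(s,a,\mu\otimes f,z):=\sum_{b\in A(s)}\big[(1-\eta_t)\one_{\{b=a\}}+\eta_tz(b\mid s)\big]\,r(s,b,\mu\otimes y),$$
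where $y=(1-\eta_t)f+\eta_tz$ is the {\em executed rule}, and $Q_t$ is obtained from $Q$ in the same way.
\end{definition}

The probability that a given player ever makes a mistake is at most $|\eta|$.

\section{Preliminaries}

Let $\mathcal{P}$ be the set of stochastic matrices on $S$ that preserve each $S^i$. A {\em history} at time $t$ is a sequence $h=(P_0,\ldots,P_{t-1})\in\cH_t:=\mathcal{P}^t$. It determines the global state $\mu(h):=\mu_0P_0\cdots P_{t-1}$. Let $q_t(\cdot\mid h,f)$ be the law of the next history $(h,P_t(\mu(h),f,z_t))$.

A {\em feedback profile} is a sequence of Borel maps $\pi_t:\cH_t\to F$. From each $h\in\cH_t$ it generates random histories $h_u$, $u\geq t$, and hence a profile starting at $(t,\mu(h))$. We write $G_t(h,s,\rho,\pi)$, $L_t(h,s,\rho,\pi)$ and $J_t(h,s,\rho,\pi)$ for the corresponding quantities. They depend only on the restriction of $\pi$ to $h$ and its extensions.

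For a bounded Borel function $v$ on $\cH_{t+1}\times S^\circ$ define, with $\mu=\mu(h)$,
\begin{align*}
\Lambda_tv(h,f,s,a):=\int_Z\Big[&r_t(s,a,\mu\otimes f,z)\\
&+\sum_{s'\in S^\circ}Q_t(s'\mid s,a,\mu\otimes f,z)\,v\big((h,P_t(\mu,f,z)),s'\big)\Big]\lambda(dz).
\end{align*}

We use two standard facts. First, every family of measurable extended real functions on a probability space has a countable subfamily whose pointwise infimum is almost everywhere below each member of the family \cite[Proposition VI-1-1]{Neveu}. This infimum is the {\em essential infimum} of the family. Second, if a real function on $\cH_t\times F$ is Borel in $h$ and continuous in $f$, then a minimizer over $F$ can be chosen as a Borel function of $h$ \cite[Theorem 18.19]{AB}.

\section{The existence of approximate equilibria in games with aggregate noise}

\subsection{Assumptions}

We assume that there is a constant $K$ for which the following conditions hold.
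\begin{enumerate}[{\bf ({B}1)}]
\item For all $t$, $\mu$, $s\in S^\circ$ and every profile $\pi$ starting at $(t,\mu)$,
$$\sup_\rho G_t(\mu,s,\rho,\pi)\leq K\qquad\mbox{and}\qquad\lim_{H\to\infty}\sup_\rho\E\sum_{H\leq u<\cT}r_u^+=0.$$
\item There is a rule $f^\circ\in F$ such that a player who always uses it has $L_t(\mu,s,f^\circ,\pi)\leq K$ for all $t$, $\mu$, $s$ and $\pi$.
\end{enumerate}
The last assumption concerns the noise.
\begin{enumerate}[{\bf ({B}1)}]
\setcounter{enumi}{2}
\item For all $t,\mu,s,a,s'$ and every bounded Borel function $\varphi$ on $\mathcal{P}$, the integrals
$$\int_Zr_t(s,a,\mu\otimes f,z)\lambda(dz),\qquad\int_Z\varphi(P_t(\mu,f,z))\,Q_t(s'\mid s,a,\mu\otimes f,z)\lambda(dz)$$
are continuous functions of $f\in F$.
\end{enumerate}

\begin{remark}
In a finite noiseless game, transience uniform over strategies and flows, as in assumption (A4'') of \cite{W}, implies (B1) and (B2). Our conditions do not restrict lifetimes. The convergence in (B1) need not be uniform in $\pi$, and (B1) is void when rewards are nonpositive. Condition (B2) concerns one strategy only, and others may have infinite losses. It holds, for instance, if a player can always leave the game. It also holds in an epidemic game with costly precautions, a constant recovery probability and lasting immunity, where $f^\circ$ takes no precautions.
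\end{remark}

\subsection{Main results}

\begin{theorem}
\label{thm:main}
Suppose that (B1)--(B3) hold. Then for every $\mu_0$, every $\varepsilon>0$ and every finite $T$, the game has an $(\varepsilon,T)$-equilibrium given by a feedback profile.
\end{theorem}

The proof uses three lemmas. For a feedback profile $\pi$, let $V_t^{\pi,H}(h,s)$ be the largest expected reward that a player starting at $(h,s)$ can collect against $\pi$ at stages $t\leq u<\min(H,\cT)$. Put
$$V_t^\pi:=\limsup_{H\to\infty}V_t^{\pi,H}.$$

\begin{lemma}
\label{lem:value}
Under (B1) and (B2), the function $V_t^\pi$ is Borel, $|V_t^\pi|\leq K$, and for all $h\in\cH_t$ and $s\in S^\circ$:
\begin{enumerate}[(a)]
\item $J_t(h,s,\rho,\pi)\leq V_t^\pi(h,s)$ for every $\rho$;
\item $V_t^\pi(h,s)\leq\max_a\Lambda_tV_{t+1}^\pi(h,\pi_t(h),s,a)$;
\item for a player who starts at $(h,s)$ and follows $\pi$,
$$\limsup_{H\to\infty}\E\big[\one_{\{H<\cT\}}V_H^\pi(h_H,s_H)\big]\leq0.$$
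\end{enumerate}
\end{lemma}

{\em Proof}: The shocks are independent, so against $\pi$ a player faces a Markov decision process with state $(h_u,s_u)$ and finite action sets. Backward induction gives $V_H^{\pi,H}=0$ and
$$V_t^{\pi,H}(h,s)=\max_a\Lambda_tV_{t+1}^{\pi,H}(h,\pi_t(h),s,a)\qquad(t<H).$$
These functions are therefore Borel. They are at most $K$ by (B1) and at least $-K$ by (B2). Part (b) follows by Fatou's lemma. Since gains are finite, the payoff of any strategy is the limit of its finite-horizon payoffs, which gives (a).

For (c), define $W_H^{H'}$ as $V_H^{\pi,H'}$, but with $r^+$ in place of $r$. It increases with $H'$, and $V_H^\pi\leq\lim_{H'}W_H^{H'}$. The quantity $\E[\one_{\{H<\cT\}}W_H^{H'}(h_H,s_H)]$ is the expected gain at stages $H,\ldots,H'-1$ of a player who follows $\pi$ until $H$ and then maximizes this gain. By monotone convergence, the expectation in (c) is at most $\sup_\rho\E\sum_{H\leq u<\cT}r_u^+$, which tends to zero by (B1). $\Box$

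\begin{lemma}
\label{lem:stage}
Under (B3), for every bounded Borel $v$ on $\cH_{t+1}\times S^\circ$ there is a Borel map $g:\cH_t\to F$ such that, for all $h$ and all $s\in S^\circ$,
$$\sum_ag(h)(a\mid s)\,\Lambda_tv(h,g(h),s,a)=\max_a\Lambda_tv(h,g(h),s,a).$$
\end{lemma}

{\em Proof}: The function $\Lambda_tv$ is Borel in $h$. It is continuous in $f$ by (B3), applied with $\varphi(P)=v((h,P),s')$. The same is then true of the nonnegative function
$$\sum_{s\in S^\circ}\Big[\max_a\Lambda_tv(h,f,s,a)-\sum_af(a\mid s)\Lambda_tv(h,f,s,a)\Big].$$
For fixed $h$, apply Kakutani's theorem to the correspondence that sends $f$ to the set of rules supported on maximizing actions. At a fixed point the displayed function vanishes. Any Borel minimizer is thus the required map. $\Box$

\begin{lemma}
\label{lem:null}
Under (B3) there are probability measures $\nu_t$ on $\cH_t$ with the following property. If $t\leq u$ and $\nu_u(E)=0$, then for $\nu_t$-almost every $h$, under every feedback profile started at $h$, the event $\{h_u\in E\}$ has probability zero.
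\end{lemma}

{\em Proof}: Let $\{f_k\}_{k\geq1}$ be dense in $F$. Let $\nu_0$ be the unit mass at the empty history, and put
$$\nu_{t+1}:=\sum_{k\geq1}2^{-k}\int q_t(\cdot\mid h,f_k)\,\nu_t(dh).$$
If $\nu_{t+1}(E)=0$, then for $\nu_t$-almost every $h$ we have $q_t(E\mid h,f_k)=0$ for all $k$. Summing the second integral in (B3) over $s'$ shows that $q_t(E\mid h,\cdot)$ is continuous, so it vanishes on all of $F$. This is the claim for $u=t+1$, and the general case follows by induction. $\Box$

\medskip
{\em Proof of Theorem \ref{thm:main}}: Let $d=|S^\circ|$ and fix $\delta\in(0,\frac12]$ with $4\delta(1+Kd)\leq\varepsilon$. ``Almost everywhere'' refers to the measures of Lemma \ref{lem:null}.

{\em Step 1: the least regret.} We follow a test cohort that has unit mass in each living state at time $T$. For $h\in\cH_T$ let $\omega(h)$ be the row vector of ones indexed by $S^\circ$. For longer histories put $\omega(h,P):=\omega(h)P^\circ$, where $P^\circ$ is the restriction of $P$ to $S^\circ\times S^\circ$. The total mass of $\omega(h)$ is at most $d$.

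For a feedback profile $\pi$, $t\geq T$ and $h\in\cH_t$, let $\widehat V_t^\pi(h)$, $\widehat G_t^\pi(h)$ and $\widehat L_t^\pi(h)$ be the sums over $s\in S^\circ$, with weights $\omega(h)(s)$, of $V_t^\pi(h,s)$, $G_t(h,s,\pi,\pi)$ and $L_t(h,s,\pi,\pi)$. The one-stage gain and loss of the cohort are
$$c_t^\pm(h,f):=\sum_{s\in S^\circ}\omega(h)(s)\sum_af(a\mid s)\int_Zr_t^\pm(s,a,\mu(h)\otimes f,z)\lambda(dz).$$
Given the shocks, a player who follows $\pi$ moves according to the realized transition matrices. Hence
\begin{equation}
\label{eq:rec}
\widehat L_t^\pi(h)=c_t^-(h,\pi_t(h))+\int\widehat L_{t+1}^\pi(h')\,q_t(dh'\mid h,\pi_t(h)),
\end{equation}
and the same identity holds for $\widehat G$ and $c^+$. Define
$$D_t^\pi:=\widehat V_t^\pi-\widehat G_t^\pi+(1-\delta)\widehat L_t^\pi\in[-2Kd,+\infty].$$
With $\delta=0$ this would be an upper bound on the regret of the cohort. The factor $1-\delta$ will force losses to be finite in Step 3.

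Let $R_t$ be the essential infimum of $D_t^\pi$ over all feedback profiles. We realize it as the pointwise infimum over a countable family that includes the constant profile $f^\circ$. Then $|R_t|\leq2Kd$ everywhere, by (B2). For each $h\in\cH_t$, take the first profile of this family with $D_t^\pi(h)\leq R_t(h)+\delta2^{-t}$, and use it at $h$ and all its extensions. This defines a feedback profile $\pi^{(t)}$ with
\begin{equation}
\label{eq:near}
D_t^{\pi^{(t)}}\leq R_t+\delta2^{-t}\qquad\mbox{on }\cH_t.
\end{equation}

{\em Step 2: adding one stage.} For each $t\geq T$, let $g_t$ be the map given by Lemma \ref{lem:stage} for $v=V_{t+1}^{\pi^{(t+1)}}$. Let $\pi'$ be a profile that uses $g_t$ at time $t$ and $\pi^{(t+1)}$ afterwards. By Lemma \ref{lem:value}(b), the choice of $g_t$ and the definition of $\omega$,
$$\widehat V_t^{\pi'}(h)\leq c_t^+(h,g_t(h))-c_t^-(h,g_t(h))+\int\widehat V_{t+1}^{\pi^{(t+1)}}(h')\,q_t(dh'\mid h,g_t(h)).$$
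Together with (\ref{eq:rec}) and its analogue for gains, this gives
$$D_t^{\pi'}(h)\leq-\delta c_t^-(h,g_t(h))+\int D_{t+1}^{\pi^{(t+1)}}(h')\,q_t(dh'\mid h,g_t(h)).$$
Since $R_t\leq D_t^{\pi'}$ almost everywhere, (\ref{eq:near}) yields, for almost every $h\in\cH_t$,
\begin{equation}
\label{eq:sub}
R_t(h)+\delta c_t^-(h,g_t(h))\leq\int R_{t+1}(h')\,q_t(dh'\mid h,g_t(h))+\delta2^{-t-1}.
\end{equation}

{\em Step 3: the auxiliary play.} Let $g$ be a feedback profile that uses $g_t$ at every time $t\geq T$. For each $t\geq T$, almost everywhere,
\begin{equation}
\label{eq:tail}
R_t\leq D_t^g\leq\widehat V_t^g+\widehat L_t^g.
\end{equation}
By Lemma \ref{lem:null}, for almost every $h\in\cH_T$ the histories generated by $g$ from $h$ almost surely avoid all the exceptional sets in (\ref{eq:sub}) and (\ref{eq:tail}). Fix such an $h$, and take expectations along this play. Iterating (\ref{eq:sub}), we get for every $H>T$
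\begin{equation}
\label{eq:iter}
R_T(h)+\delta\,\E\sum_{t=T}^{H-1}c_t^-(h_t,g_t(h_t))\leq\E R_H(h_H)+\delta.
\end{equation}
As the functions $R_t$ are uniformly bounded, the series $\E\sum_{t\geq T}c_t^-(h_t,g_t(h_t))$ converges. Its tail from $H$ on equals $\E\widehat L_H^g(h_H)$, which therefore tends to zero. Summing Lemma \ref{lem:value}(c) over the starting states gives $\limsup_H\E\widehat V_H^g(h_H)\leq0$. By (\ref{eq:tail}), $\limsup_H\E R_H(h_H)\leq0$. Now (\ref{eq:iter}) shows that
$$R_T\leq\delta\qquad\mbox{almost everywhere.}$$

{\em Step 4: the equilibrium.} From time $T$ on, let $\pi=\pi^{(T)}$. By (\ref{eq:near}), $D_T^\pi\leq2\delta$ almost everywhere. At such histories $(1-\delta)\widehat L_T^\pi\leq2\delta+2Kd$, so $\widehat L_T^\pi\leq2+4Kd$ and
$$\sum_{s\in S^\circ}\big[V_T^\pi(h,s)-J_T(h,s,\pi,\pi)\big]=D_T^\pi(h)+\delta\widehat L_T^\pi(h)\leq4\delta(1+Kd)\leq\varepsilon.$$
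All summands are nonnegative by Lemma \ref{lem:value}(a). Thus, for $t=T$,
\begin{equation}
\label{eq:final}
V_t^\pi(h,s)\leq J_t(h,s,\pi,\pi)+\varepsilon\qquad\mbox{for almost all }h\in\cH_t\mbox{ and all }s\in S^\circ.
\end{equation}
For $t=T-1,\ldots,0$ in turn, let $\pi_t$ be given by Lemma \ref{lem:stage} for $v=V_{t+1}^\pi$. By Lemma \ref{lem:value}(b), for a player who starts at $(h,s)$ and follows $\pi$,
\begin{align*}
&V_t^\pi(h,s)-J_t(h,s,\pi,\pi)\\
&\qquad\leq\E\Big[\one_{\{t+1<\cT\}}\big(V_{t+1}^\pi(h_{t+1},s_{t+1})-J_{t+1}(h_{t+1},s_{t+1},\pi,\pi)\big)\Big].
\end{align*}
By Lemma \ref{lem:null} and backward induction, (\ref{eq:final}) holds for every $t\leq T$. The same lemma shows that the exceptional histories have probability zero under $\pi$. By Lemma \ref{lem:value}(a), $\pi$ is an $(\varepsilon,T)$-equilibrium. $\Box$

\medskip
The next result shows that (B3) can always be obtained by an arbitrarily small perturbation. The accuracy $\varepsilon$ is independent of the size of the perturbation, and $r,Q$ are only assumed Borel in $\tau$.

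\begin{theorem}
\label{thm:mistakes}
Let $\Gamma$ be a noiseless game satisfying (B1) and (B2). Then every game with mistakes $\Gamma^\eta$ has an $(\varepsilon,T)$-equilibrium for every $\mu_0$, every $\varepsilon>0$ and every finite $T$.
\end{theorem}

{\em Proof}: We check that $\Gamma^\eta$ satisfies (B1)--(B3), with a larger constant. Fix a profile and condition on all the shocks. The executed rules then form a profile of $\Gamma$, and the executed actions of a player follow some strategy of $\Gamma$. His conditional expected gain is thus at most $K$. His conditional expected gain from time $H$ on is at most the corresponding supremum in $\Gamma$. This supremum is Borel in the shocks, being an increasing limit of finite-horizon values. It is bounded by $K$ and tends to zero, so dominated convergence gives (B1).

Still conditioning on the shocks, let $w_u(s)\in[0,K]$ be the loss of $f^\circ$ from $(u,s)$ for a player who makes no mistakes. It equals his one-stage loss plus the expectation of $w_{u+1}$, taken to be zero at dead states. Allowing a mistake at stage $u$ raises this sum by at most $\eta_u(\|r\|_\infty+K)$. Summing over stages, the loss of $f^\circ$ with mistakes is at most $K+|\eta|(\|r\|_\infty+K)$ over every horizon. This gives (B2).

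For (B3), let $p_f$ be the density of the executed rule $y=(1-\eta_t)f+\eta_tz$. The densities $p_f$ are translates of each other by vectors depending continuously on $f$, so $f\mapsto p_f$ is continuous in $L^1$. For fixed $\mu$, the realized transition matrix is a function of $y$ alone. Substituting $\eta_tz=y-(1-\eta_t)f$, we can write each integral in (B3) as
$$\sum_{b\in A(s)}\int_F\Big[y(b\mid s)+(1-\eta_t)\big(\one_{\{b=a\}}-f(b\mid s)\big)\Big]\psi_b(y)\,p_f(y)\,dy,$$
with bounded Borel functions $\psi_b$ that do not depend on $f$. This is continuous in $f$, and Theorem \ref{thm:main} applies. $\Box$

\medskip
For an important class of games the noise does not have to affect the play. Players only need to observe it.

\begin{theorem}
\label{thm:signal}
Let $\Gamma$ be a noiseless game satisfying (B1) in which $Q$ does not depend on $\tau$ and $r$ is affine in $\tau$. Suppose that $G_t+L_t\leq K'$ for some constant $K'$ and all $t,\mu,s,\rho,\pi$. Then $\Gamma$ with a public signal has an $(\varepsilon,T)$-equilibrium for every $\mu_0$, every $\varepsilon>0$ and every finite $T$.
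\end{theorem}

{\em Proof}: Choose $\eta$ with $16K'|\eta|\leq\varepsilon$, and put $\theta:=1-\prod_t(1-\eta_t)\leq|\eta|$. By Theorem \ref{thm:mistakes}, $\Gamma^\eta$ has an $(\varepsilon/2,T)$-equilibrium $\pi$, which we regard as a sequence of functions of the shocks. Shocks with law $\lambda$ can be generated from the public signals, so $\pi$ is also a profile of $\Gamma$ with a public signal.

Fix the shocks. Let $(\tau_u)$ be the flow generated by $\pi$ without mistakes, and $(\tau_u')$ the flow of states and executed actions with mistakes. Consider a player together with all his successors. With probability $1-\theta$ none of them makes a mistake. Since $Q$ does not depend on the flow, it follows that
$$\tau_u'=(1-\theta)\tau_u+\theta\tau_u''\qquad\mbox{for all }u,$$
where $(\tau_u'')$ is a sequence of state-action distributions. The equations
$$\sum_a\tau_{u+1}(s',a)=\sum_{s,a}\tau_u(s,a)Q(s'\mid s,a)$$
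are linear and hold for $(\tau_u)$ and $(\tau'_u)$. They therefore hold for $(\tau_u'')$, so this flow is generated by a profile of $\Gamma$ as well.

Now fix a starting date, a state and a strategy. As $r$ is affine, replacing $(\tau_u)$ by $(\tau_u')$ changes the payoff by at most $2\theta K'$. The player's own mistakes, which occur with probability at most $\theta$, change it by at most another $2\theta K'$. These bounds hold over every finite or infinite horizon. Hence no deviation gains more than $\varepsilon/2+8\theta K'\leq\varepsilon$. $\Box$

\medskip
In the {\em finite version} of such a game, each population has $n\geq2$ members. Their initial states are independent and distributed according to $\mu_0$. In a player's reward, $\tau$ is replaced by the empirical state-action distributions of the other players. A player observes the public signals, all past and current states, and all past actions.

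\begin{corollary}
\label{cor:n}
Under the assumptions of Theorem \ref{thm:signal}, suppose also that $r\leq0$. For every $\varepsilon>0$ there is a profile, using only private states and public signals, such that for all sufficiently large $n$ no player alive at time $0$ in the finite version can raise his expected total payoff by more than $\varepsilon$.
\end{corollary}

{\em Proof}: Take the profile constructed in Theorem \ref{thm:signal} for $\varepsilon/3$ and $T=0$. By (\ref{eq:final}) and the finite-horizon bounds in that proof, there is an $H$ such that, in the mean-field game, no strategy earns in the first $H$ stages more than the total payoff of a conforming player plus $2\varepsilon/3$.

In the finite version, given the signals, the opponents of a player move independently of each other and of him. Their empirical distributions at time $t$ have mean $\tau_t$ and expected distance $O(n^{-1/2})$ from it. Since $r$ is affine, a conforming player gets exactly his mean-field payoff. Since $r\leq0$, a deviator gets at most his reward from the first $H$ stages. This differs by $O(Hn^{-1/2})$ from his reward against $(\tau_t)$, and against $(\tau_t)$ observing the opponents amounts only to randomization. The claim follows for large $n$. $\Box$

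\section{The non-existence of equilibria}

In this section dead states are absorbing. When no actions are specified for a state, it has a single action. A cost is the negative of a reward.

\subsection{Games without noise}

\begin{theorem}
\label{thm:no}
There is a noiseless two-population game which, for a suitable $\mu_0$, has no $10^{-6}$-equilibrium. Its transitions are deterministic and independent of $\tau$, its costs are nonnegative and affine in $\tau$, and its total costs are bounded uniformly over all strategies and profiles.
\end{theorem}

This game satisfies (B1), (B2) and all the assumptions of Theorem \ref{thm:signal}. The second population may make a coordinated move at any date, and the first bets on the size of this move. If the first population expects a large move, each mover wants to be slightly later than the others, so no large move is possible. If it expects a small one, each mover wants to be slightly earlier, which leads to a rush at date $0$. Coordination rules out moves of intermediate size.

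\medskip
{\em Proof}: Population 1 starts in state $o$. There a player either {\em quits} and dies, or {\em stays} and goes to an absorbing living state $e$. Population 2 starts in state $w$. There a player either {\em waits}, remaining in $w$, or {\em moves} by choosing one of two actions $+,-$. Action $\pm$ leads to state $j^\pm$, and $j^\pm$ leads to an absorbing living state $k$. Write
$$x_0=\tau(o,\mbox{stay}),\qquad x=x_0+\mu(e),\qquad m^\pm=\tau(w,\pm),\qquad m=m^++m^-.$$
The costs are as follows.
$$
\begin{array}{l|l}
\mbox{state and action}&\mbox{cost}\\\hline
(o,\mbox{quit})&1/2\\
(o,\mbox{stay})\mbox{ and }e&m\\
(w,\mbox{wait})&2\mu(j^+)+2\mu(j^-)+x_0/5\\
(w,+)&(1+x)/10+m+\mu(j^-)+3\mu(k)\\
(w,-)&(2-x)/10+m+\mu(j^-)+3\mu(k)\\
j^+\mbox{ and }j^-&m^+\\
k&5m
\end{array}
$$
Along any flow, from any global state, each of $m$, $x_0$ and $\mu(j^+)+\mu(j^-)$ sums over time to at most $1$. A player moves at most once, so total costs are uniformly bounded.

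{\em Step 1: total costs.} A strategy amounts to a distribution over {\em options}. For population 1 these are ``stay'' and ``quit''. For population 2 they are ``never move'' and the pairs $(t,\pm)$, $t\geq0$. The number $x$ is constant in time and equals the mass of ``stay''. Let $m_t^\pm$ be the mass of $(t,\pm)$, with $m_{-1}^\pm=0$, and put
$$m_t=m_t^++m_t^-,\qquad M=\sum_tm_t,\qquad\ell_t=m_{t-1}+m_t+m_{t+1}.$$
Staying costs $M$, quitting costs $1/2$, and never moving costs $2M+x/5$. With $\phi^+=(1+x)/10$ and $\phi^-=(2-x)/10$, the option $(t,\pm)$ costs
$$\phi^\pm+\frac x5\one_{\{t\geq1\}}+m_{t-1}^-+m_t+m_{t+1}^++5(M-\ell_t).$$
Its excess over the cost of never moving is therefore
\begin{equation}
\label{eq:excess}
\phi^\pm-\frac x5\one_{\{t=0\}}-B_t,\qquad\mbox{where }B_t:=4\ell_t-3M+m_{t-1}^++m_{t+1}^-.
\end{equation}
Note that $B_t\leq5\ell_t-3M\leq2\ell_t$.

{\em Step 2: removing bad options.} Suppose that there is a $10^{-6}$-equilibrium, and let $\delta=1/100$. In each population, the options whose cost exceeds the infimum by more than $\delta/2$ have mass at most $\theta=2\cdot10^{-4}$. Condition both distributions on the remaining options.

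Each cost is the sum of an affine function of $x$, with slope at most $3/10$ in absolute value, and the integral of a $[0,5]$-valued function against the distribution of population 2. So each cost changes by at most $6\theta$. Since $\delta/2+12\theta<\delta$, we obtain distributions in which every {\em used} option, that is, every option of positive mass, is $\delta$-optimal. We show that this is impossible. A date $t$ is called used if $m_t>0$.

{\em Case 1: $|M-1/2|\leq\delta$.} Comparing a used date $t$ with never moving, we get $B_t\geq-1/10-\delta$ from (\ref{eq:excess}). Hence $5\ell_t\geq3M-1/10-\delta>5M/2$. The sets $\{t-1,t,t+1\}$ of any two used dates must then intersect, so used dates differ by at most $2$. If $a$ is the first of them, then $\ell_{a+1}=M$ and $B_{a+1}\geq M$. Moving at date $a+1$ thus saves at least $M-1/5>\delta$ compared with never moving. But never moving is used, because $M<1$.

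{\em Case 2: $M>1/2+\delta$.} Staying is not used, so $x=0$. Then $\phi^+=1/10$ and $\phi^-=1/5$, so only the sign $+$ is used. For the first used date $a$ we have $B_a=4(m_a+m_{a+1})-3M$ and
$$B_{a+1}-B_a\geq m_a,\qquad B_{a+2}-B_a\geq m_{a+1}-4m_a.$$
Both differences are at most $\delta$, so $m_a\leq\delta$ and $m_{a+1}\leq5\delta$. It follows that $B_a\leq m_a+m_{a+1}\leq6\delta$. The used option $(a,+)$ then costs at least $1/10-6\delta>\delta$ more than never moving, a contradiction.

{\em Case 3: $M<1/2-\delta$.} Now $x=1$ and $\phi^-=1/10$, only the sign $-$ is used, and never moving is used. Some date $t\geq1$ is used, for otherwise $B_0=m_0\geq0$ and the option $(0,-)$ would save at least $1/10$ compared with never moving. Each used date $t\geq1$ satisfies $2\ell_t\geq B_t\geq1/10-\delta$. Since $\sum_t\ell_t\leq3$, there is a last used date $b\geq1$.

We have $B_b=4(m_{b-1}+m_b)-3M$ and $B_{b-1}-B_b\geq m_b$. As $(b,-)$ is $\delta$-optimal, (\ref{eq:excess}) gives $b\neq1$ and $m_b\leq\delta$. Next, $B_{b-2}-B_b\geq m_{b-1}-4m_b$ gives $m_{b-1}\leq5\delta$. Thus $B_b\leq6\delta<1/10-\delta$, a contradiction. $\Box$

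\begin{remark}
In this game the randomness of approximate equilibria does not vanish with the noise. Consider an $\varepsilon$-equilibrium of $\Gamma^\eta$. Let $p$ be the random pair of distributions of executed options, and let $\bar p$ be its mean. Costs are bounded, and they are affine both in the player's own distribution and in that of the populations. Comparing the equilibrium with deviations to fixed options shows that the regret of $\bar p$ in $\Gamma$ is at most $\varepsilon+C(|\eta|+\E\|p-\bar p\|_1)$, for an absolute constant $C$. By the proof above this regret exceeds $10^{-6}$. So $\E\|p-\bar p\|_1$ stays bounded away from zero as $\varepsilon,|\eta|\to0$.
\end{remark}

\subsection{The limits of the existence theorems}

\begin{theorem}
\label{thm:sharp}
For each of the following statements there is a noiseless game $\Gamma$ with continuous data, together with a global state $\mu_0$, for which it holds.
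\begin{enumerate}[(a)]
\item $\Gamma$ satisfies (B2) and the first part of (B1), but no $\Gamma^\eta$ with $|\eta|\leq1/8$ has an $\varepsilon$-equilibrium with $\varepsilon<1/4$.
\item $\Gamma$ satisfies (B1) and (B2), but $\Gamma$ with a public signal has no $\varepsilon$-equilibrium with $\varepsilon<1/4$.
\item $\Gamma$ satisfies (B1) and (B2), but no $\Gamma^\eta$ with $|\eta|\leq1/8$ has a $(0,0)$-equilibrium or a $(1/100,\infty)$-equilibrium.
\end{enumerate}
\end{theorem}

{\em Proof}: (a) We use a mean-field version of Wald's game of naming the larger integer \cite{Wald}. There is one population with one living state, in which everybody starts. A player may wait, with reward $0$, or leave the game, with reward $1+M_t$, where $M_t$ is the mass of dead players. Gains are at most $2$ and there are no losses. Let $M_\infty=\lim_tM_t$. Under any profile of $\Gamma^\eta$, a conforming player gets
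$$\E\sum_t(1+M_t)(M_{t+1}-M_t)\leq\E\big[M_\infty+M_\infty^2/2\big]\leq\E M_\infty+1/2.$$
A player who chooses to wait until $H$ and then leave gets at least $(1-|\eta|)(1+\E M_H)$. As $H\to\infty$, this tends to a limit of at least $\E M_\infty+3/4$.

(b), (c) Both parts use the following game, with a parameter $\beta\in\{0,\frac12\}$. Population 1 starts in state $o$, where the actions are {\em safe} and {\em risky}. After either action the player remains in $o$ with probability $\beta$. Otherwise the safe action leads to death and the risky one to a state $e$. The safe action costs $(1-\beta)/2$ and the risky one costs nothing.

Population 2 has no choices and no rewards. Its members start in a clean state, from which they pass to an absorbing polluted state with probability
$$\big(\tau(o,\mbox{risky})-\tau(o,\mbox{safe})\big)^+.$$
Let $\xi_t$ be the polluted mass. A player in $e$ pays $\xi_t$ at stage $t$, dies with probability $\xi_t$, and otherwise remains in $e$. His expected loss from time $t$ on, given the flow, is $1-\prod_{u\geq t}(1-\xi_u)$. All expected losses are at most $1$ and there are no gains, so (B1) and (B2) hold.

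Let $E$ be the event that at some stage more players in $o$ execute the risky action than the safe one. Since $\xi_t$ is nondecreasing, the expected loss after entering $e$, given the flow, is $\one_E$.

For (b), take $\beta=0$ and let $x$ be the fraction that chooses the risky action at time $0$. If $x>1/2$, this action costs $1$, and the regret is $x/2>1/4$. If $x\leq1/2$, it costs $0$, and the regret is $(1-x)/2\geq1/4$. Public signals do not affect this computation.

For (c), take $\beta=1/2$ and suppose that $\pi$ is an equilibrium of either kind in $\Gamma^\eta$. Let $p_t$ be the conditional probability of $E$ given $z_0,\ldots,z_{t-1}$. For a player in $o$ at time $t$ who follows $\pi$ afterwards, choosing the risky action instead of the safe one changes the payoff by
$$\tfrac12(1-\eta_t)\big(\tfrac12-p_t\big).$$
Almost surely, no one-stage deviation in $o$ gains more than $1/100$. For a $(1/100,\infty)$-equilibrium this holds by definition. For a $(0,0)$-equilibrium it holds because a player is in $o$ at time $t$ with probability $2^{-t}$, independently of the shocks.

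When $|p_t-\frac12|\geq\frac14$, the displayed difference exceeds $1/10$ in absolute value. The worse action is then chosen with probability at most $1/10$. Whatever $z_t$ is, it is executed by a fraction at most $1/10+1/8<1/2$ of the players in $o$.

On $\{p_t\leq\frac14\}$ the worse action is the safe one, so $E$ is certain and $p_t=1$. This event therefore has probability zero. By L\'evy's zero-one law, $p_t\to\one_E$, and so $E$ has probability one. But then $p_t=1$ for all $t$, the worse action is always the risky one, and $E$ has probability zero. This is a contradiction. $\Box$

\section{Concluding remarks}

In finite mean-field games with total payoff, transience serves two purposes besides keeping payoffs bounded. It stops a player from postponing his gains, and by Theorem \ref{thm:sharp}(a) some such restriction is unavoidable. It also makes payoffs continuous in the flow. Without this continuity even approximate equilibria may disappear, but under (B1) and (B2) arbitrarily small aggregate noise brings them back.

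Several questions remain open. Unlike the results of \cite{W}, ours are restricted to finite state and action sets and do not cover stationary equilibria. Our profiles use the whole public history, and we do not know when time and the current global state suffice. Finally, we have related the equilibria to games with finitely many players only for uncoupled transitions and affine costs. With coupled transitions and unbounded lifetimes, rare fluctuations of a finite population can affect total payoffs, so such a result is likely to need further assumptions.

\end{document}
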